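# The Limits of Stabilizing Data Mixtures via One-Step Domain Reweighting: Tight Query Complexity for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as ByDoRe learn a mixture of $K$ data domains by differentiating a validation loss through one training step. ByDoRe's stated $O(1/\sqrt T)$ guarantees treat the model and the weights separately, and its validation meta-gradient carries a vanishing step size. We ask how fast *any* algorithm can make both stationary at once, with that factor removed.

For smooth, strongly convex losses with training condition number $\kappa>1$, and for large $K$ and $1/\varepsilon$, reaching joint residual $\varepsilon$ takes
$$\binom{K+\lceil1/\varepsilon\rceil}{K}^{\Theta(1)}$$
queries. The constants in the exponent depend on the condition numbers. The optimal rate is therefore $\Theta(\log K/\log T)$ for $K\le T\le e^{\sqrt K}$.

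When the domains are quadratic with a shared Hessian, the exact bilevel problem takes only $O(\log(1/\varepsilon))$ queries. Its one-step surrogate still has the complexity above precisely when $(\sqrt\kappa-1)(\sqrt\nu-1)>2$, where $\nu$ is the validation condition number. The same binomial law holds for Euclidean-Lipschitz variational inequalities on $K$-vertex polytopes in the unit ball.

## 1 Introduction

Choosing a pre-training mixture is a bilevel problem: the domain weights determine a trained model, which is judged on validation data. Differentiating through a full training run is expensive. A popular shortcut differentiates through one step, which rewards the domains whose gradients align with the validation gradient (Ren et al., 2018; Shu et al., 2019; Fan et al., 2024).

Yuan et al. (2026) combine this shortcut with a Gamma–Dirichlet distribution over mixtures, designed to suppress oscillations caused by noisy losses. For their method, ByDoRe, they state two $O(1/\sqrt T)$ bounds, up to finite-difference error. One concerns the squared training gradient and the other the squared meta-gradient.

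These bounds do not say that the model and the mixture settle. They may be attained at different iterates. Moreover, the validation part of the meta-gradient is proportional to the training step $\eta=O(1/\sqrt T)$. Under that paper's boundedness assumptions, its square is thus $O(1/T)$ for every mixture. The natural improvement is to divide by $\eta$ and require both conditions at one iterate. We determine the best possible guarantee of this kind (Table 1).

**Table 1.** Queries needed for joint residual $\varepsilon$, with $M(\varepsilon)=\binom{K+\lceil1/\varepsilon\rceil}{K}$. Losses are smooth and strongly convex. Lower bounds are for large $K$ and $1/\varepsilon$.

| Domain losses | Condition | Queries |
|---|---|---|
| Quadratic, shared Hessian | $(\sqrt\kappa-1)(\sqrt\nu-1)<2$ | $O(\log(1/\varepsilon))$ |
| Quadratic, shared Hessian | $(\sqrt\kappa-1)(\sqrt\nu-1)=2$ | $O(\varepsilon^{-2}\log(1/\varepsilon))$ |
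| Quadratic, shared Hessian | $(\sqrt\kappa-1)(\sqrt\nu-1)>2$ | $M(\varepsilon)^{\Theta(1)}$ |
| General | $\kappa>1$ | $M(\varepsilon)^{\Theta(1)}$ |

This paper makes three contributions.

(1) We prove a lower bound against all randomized algorithms, even with noiseless derivatives of every order. On the hard instances, the truly optimal mixture is known without a query.

(2) We give a sampling algorithm that matches the bound up to a constant power, for every relation between $K$ and $\varepsilon$. It uses $K^{O(1/\varepsilon)}$ queries, whereas the standard enumeration of sparse mixtures uses $K^{O(1/\varepsilon^2)}$.

(3) For shared Hessians, we locate the exact tractability threshold and the lookahead depth needed to cross it.

## 2 Methods

### 2.1 Preliminaries

**Problem Setup.** Let $\mathbb B$ be the Euclidean unit ball and $\Delta$ the probability simplex in $\mathbb R^K$, with $K\ge2$. An instance of the *general class* $\mathcal G(\kappa,\nu)$ consists of $C^2$ domain losses $\ell_1,\dots,\ell_K$ and a $C^2$ validation loss $V$ on some $\mathbb R^d$. All their minimizers lie in $\mathbb B$, and
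$$I\preceq\nabla^2\ell_k\preceq\kappa I,\qquad I\preceq\nabla^2V\preceq\nu I.$$
In the *shared class* $\mathcal S(\kappa,\nu)\subset\mathcal G(\kappa,\nu)$, we have $\ell_k(\theta)=\frac12(\theta-c_k)^\top H(\theta-c_k)$.

Write $L(\theta,w)=\sum_kw_k\ell_k(\theta)$, and let $\theta^*(w)$ be its minimizer. The exact bilevel objective is $V(\theta^*(w))$. Constants $c,C>0$, and those in asymptotic notation, depend only on $\kappa,\nu$.

**One-Step Reweighting.** As $\eta\to0$, the $w_k$-derivative of $V(\theta-\eta\nabla_\theta L(\theta,w))$, divided by $-\eta$, tends to the alignment score
$$a_k(\theta)=\langle\nabla V(\theta),\nabla\ell_k(\theta)\rangle .$$
We define the optimality gap of the weights and the *joint residual* by
$$\operatorname{gap}(\theta,w)=\max_ka_k(\theta)-\sum_kw_ka_k(\theta),\qquad \operatorname{Res}(\theta,w)=\max\{\|\nabla_\theta L(\theta,w)\|^2,\ \operatorname{gap}(\theta,w)\}.$$
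The residual vanishes exactly when the model is trained on $w$ and $w$ uses only top-scoring domains.

We measure stationarity in $w$ because a weight network can have small gradients merely by saturating. We omit ByDoRe's KL term, which does not vanish with $\eta$ and would mask the validation signal. Our lower bound therefore limits improvements of the theorems of Yuan et al. without contradicting them as printed.

**Oracle.** A query at $\theta$ returns the values and all existing derivatives of all $K+1$ losses. Let $Q(K,\varepsilon)$ be the least number of queries with which a randomized algorithm attains $\operatorname{Res}\le\varepsilon$ with probability at least $2/3$. It must do so on every instance of the class, in every dimension.

### 2.2 Hidden-Path Framework

Split $\theta=(x,y)$ and place all domain minimizers in the subspace $y=0$. The exact objective sees only the restriction of $V$ to this subspace. The alignment scores also see the normal derivative of $V$, because $H$ tilts the domain gradients out of the subspace.

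Above the threshold, the tilt can cancel the contribution of the convex part of $V$ exactly. The scores then follow whatever small vector field we store in the normal derivative. We store a field that nearly vanishes only at the end of a very long random path.

### 2.3 Sampling Algorithm

Let $\Delta_m=\{w\in\Delta:mw\in\mathbb Z^K\}$, $M_m=\binom{K+m}{K}$ and $\sigma^2=1/(m\log M_m)$. Given anchor points $p_i$ and a probability vector $\lambda$, put
$$p_\lambda=\sum_i\lambda_ip_i,\qquad\operatorname{Var}(\lambda)=\sum_i\lambda_i\|p_i-p_\lambda\|^2.$$
Define the aggregate $A(y)=p_\lambda$, where $\lambda$ minimizes
$$\|y-p_\lambda\|^2+\tfrac12\operatorname{Var}(\lambda).\tag{1}$$

**Algorithm 1.**

1. For each $\hat w\in\Delta_m$, use gradient descent to find an anchor within $m^{-1/2}$ of $\theta^*(\hat w)$.
2. Draw an anchor $p_i$ uniformly, draw $y\sim N(p_i,\sigma^2I)$, and set $\theta=A(y)$.
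3. Query the gradients at $\theta$ and minimize the convex function $w\mapsto\operatorname{Res}(\theta,w)$.
4. Repeat steps 2 and 3 a total of $M_m^C$ times, and return the best pair.

### 2.4 Theoretical Guarantees

Let $0<\varepsilon\le1/2$ and $M(\varepsilon)=M_{\lceil1/\varepsilon\rceil}$.

**Theorem 1 (Lower Bound).** *Consider $\mathcal S(\kappa,\nu)$ with $(\sqrt\kappa-1)(\sqrt\nu-1)>2$, or $\mathcal G(\kappa,\nu)$ with $\kappa>1$. If $\min\{K,1/\varepsilon\}\ge C$, then $Q(K,\varepsilon)\ge M(\varepsilon)^c$.*

*For given $K$ and $\varepsilon$, the hard instances are $C^\infty$, have $d\le K$, and share one convex quadratic bilevel objective. The bound persists if the scores evaluate $\nabla V$ at $\theta-\eta\nabla_\theta L(\theta,w)$, for any $\eta\in[0,1]$.*

**Theorem 2 (Matching Upper Bound).** *On $\mathcal G(\kappa,\nu)$, for all $\kappa,\nu\ge1$, Algorithm 1 with $m=O(1/\varepsilon)$ gives $Q(K,\varepsilon)\le M(\varepsilon)^C$. It uses only gradients.*

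**Theorem 3 (Sharpness of the Threshold).** *On $\mathcal S(\kappa,\nu)$, we have $Q=O(\log(1/\varepsilon))$ if $(\sqrt\kappa-1)(\sqrt\nu-1)<2$. At equality, $Q=O(\varepsilon^{-2}\log(1/\varepsilon))$.*

For $\kappa=\nu$, the threshold is $3+2\sqrt2\approx5.83$. Our arguments also apply outside data mixing.

**Theorem 4 (Variational Inequalities).** *Let $P$ be the convex hull of known points $c_1,\dots,c_K\in\mathbb B$, in arbitrary dimension. Let a $1$-Lipschitz map $G:P\to\mathbb R^d$ be given by an evaluation oracle. For large $K$ and $1/\varepsilon$, the worst-case randomized query complexity of finding $x\in P$ with $\max_k\langle G(x),x-c_k\rangle\le\varepsilon$ is $M(\varepsilon)^{\Theta(1)}$, with absolute constants.*

The proofs are in Appendices A–D.

## 3 Consequences

### 3.1 Case 1: Black-Box Losses

**Corollary 5.** *For the classes of Theorem 1 and large $K$, the optimal joint residual after $T$ queries is $\Theta(\log K/\log T)$ when $K\le T\le e^{\sqrt K}$. It is $T^{-\Theta(1/K)}$ when $T\ge K^K$.*

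*Proof.* We have $M_m\le\min\{(K+1)^m,(m+1)^K\}$. Also $M_m\ge K^{m/3}$ for $m\le K^{2/3}$, and $M_m\ge m^{K/2}$ for $m\ge K^2$. Substitute these into Theorems 1 and 2, noting that $\theta=0$ always has residual $O(1)$. ∎

At $\varepsilon=1/K$, Theorem 1 requires $2^{\Omega(K)}$ queries. Hence no guarantee $\operatorname{poly}(K,d)\,T^{-\alpha}$ with fixed $\alpha>0$ is possible.

This remains true if the gap is replaced by the squared projected gradient $\|e\|^2$, where $e=\Pi_\Delta(w+a)-w$. Indeed, the projection inequality gives $\operatorname{gap}\le(\sqrt2+\|a\|)\|e\|$, and $\|a\|\le C\sqrt K$ whenever $\|\nabla_\theta L\|\le1$.

### 3.2 Case 2: Explicit Quadratic Losses

On $\mathcal S$, the exact problem is to minimize $V$ over $\operatorname{conv}\{c_k\}$. Projected gradient descent does so in $O(\log(1/\varepsilon))$ queries. The surrogate is hard even when all losses are written down.

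**Proposition 6.** *Fix $\kappa,\nu$ with $(\sqrt\kappa-1)(\sqrt\nu-1)>2$. Attaining $\operatorname{Res}\le K^{-2}$ on $\mathcal S(\kappa,\nu)$ is PPAD-hard, even when $V$ is quadratic and all coefficients are given.*

The proof is in Appendix A.5.

### 3.3 Mechanisms That Do and Do Not Help

**Probabilistic Weights.** The residual is convex in $w$, so any distribution over mixtures can be replaced by its mean without increasing the expected residual. Theorem 1 therefore covers posterior-valued outputs.

**Finite Differences and Noise.** Central differences of quadratic domain losses are exact, and our oracle is noiseless. Neither source of error causes the hardness.

**Longer Lookahead.** On $\mathcal S$ with $\kappa,\nu>1$, unroll $j$ training steps of size $1/\kappa$. Together they move $\theta$ by $-H_j(\theta-\sum_kw_kc_k)$, where $H_j=I-(I-H/\kappa)^j$. The scores thus use $H_j$ in place of $H$.

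Put $\kappa_j=1/(1-(1-1/\kappa)^j)$. The map $H\mapsto\kappa_jH_j$ is a bijection from symmetric matrices with spectrum in $[1,\kappa]$ to those with spectrum in $[1,\kappa_j]$. The $j$-step problem is therefore the one-step problem on $\mathcal S(\kappa_j,\nu)$, with residuals equal up to constant factors. By Theorems 1–3, it takes $\operatorname{poly}(1/\varepsilon)$ queries if
$$\Big(1-\frac1\kappa\Big)^j\le\frac{4\sqrt\nu}{(\sqrt\nu+1)^2},$$
and $M(\varepsilon)^{\Theta(1)}$ queries otherwise, for large $K$ and $1/\varepsilon$.

## 4 Related Work

The closest work on data mixing is by Das et al. (2026). They give a quadratic example on which a particular one-step method selects the wrong mixture from a distant initialization, and they analyze longer horizons. Ivanova and Ablin (2023) identify poor limits of warm-started reweighting. Arbel and Mairal (2022) study unrolling through bilevel games. Our lower bound concerns every algorithm that seeks a one-step rest point, whatever its quality.

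Hiding a path in a vector field is due to Hirsch et al. (1989). Euclidean versions appear in Rubinstein (2016) and Attias et al. (2025), and Lemma A.1 is a smooth variant of these constructions. Recent work proves hardness for min-max optimization (Bernasconi et al., 2026) and for variational inequalities on $\ell_p$ balls (Anagnostides et al., 2026b). Anagnostides et al. (2026a) obtain a phase transition for performative prediction by scaling down a hard field, as we also do. To our knowledge, no earlier result determines the dimension-free complexity in terms of vertex count and accuracy.

Maurey's lemma (Pisier, 1981; Barman, 2015) gives an $\varepsilon$-net of size $K^{O(1/\varepsilon^2)}$. Our upper bounds need only a $\sqrt\varepsilon$-net. They use $Q$-aggregation (Dai et al., 2012), which is rule (1), and Robinson's (1992) normal map. The inequality defining our threshold is Strang's (1962) criterion for a symmetrized product of positive definite matrices to be positive definite. What is new is that it marks a jump in query complexity.

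## 5 Conclusion

For strongly convex losses, truncating the hypergradient to one step can turn an easy problem into one that costs a constant power of the number of compositions of a batch of size $1/\varepsilon$. With a shared Hessian, this happens exactly above an explicit condition-number threshold. The bounds are asymptotic and worst-case, and their constants say nothing quantitative about the 17-domain experiments of Yuan et al. The optimal polynomial rate at the threshold remains open.

## Overview of Appendices

- **Appendix A** proves Theorem 1 and Proposition 6.
- **Appendix B** proves Theorem 2.
- **Appendix C** proves Theorem 3.
- **Appendix D** proves Theorem 4.

Auxiliary symbols are local to each appendix. We write $\tau(k)=(k-1)/(2\sqrt k)$, which is increasing for $k\ge1$. For $a,b\ge1$,
$$(a^2-1)(b^2-1)-4ab=(ab-1-a-b)(ab-1+a+b).$$
Hence $\tau(\kappa)\tau(\nu)-1$ has the same sign as $(\sqrt\kappa-1)(\sqrt\nu-1)-2$.

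## A Detailed Proof of the Lower Bound

### A.1 A Smooth Hidden Path

**Lemma A.1.** *Let $0<\rho\le1/200$ and $D\ge28$. There is a distribution on $C^\infty$ maps $\Psi:\mathbb R^D\to\mathbb B$ with the following properties.*

1. *Each map vanishes for $\|x\|\ge2$. Its first and second derivatives have operator norm at most $C\rho^{-4}$, with $C$ absolute.*
2. *An algorithm that queries all derivatives of $\Psi$ at no more than $\rho^{-D/16}$ points finds $x$ with $\|x-\Psi(x)\|<\rho$ with probability at most $1/100$.*

*Proof.* Put $T=\lfloor\rho^{-D/16}\rfloor$ and $N=3T+3$. Let $u_0=0$, and let $u_1,\dots,u_N$ be independent and uniform in $\mathbb B$. The *path* is the union of the segments $S_i=[u_{i-1},u_i]$.

**Separation.** The unit ball of a subspace of dimension at most three has a $\rho$-net of size at most $(3/\rho)^3$. So a uniform point of $\mathbb B$ lies within $12\rho$ of that subspace with probability at most
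$$p_0=(3/\rho)^3(13\rho)^D\le\rho^{D/2-4}.$$
Since $N\le6T$, we have $N^4p_0\le\rho^{D/4-6}\le\rho$.

Let $\mathcal E$ be the event that each $u_i$ with $i\ge1$ is more than $12\rho$ from the span of any three others. Then $\Pr(\mathcal E)\ge1-\rho$. Every point of a segment gives weight at least $1/2$ to one endpoint. Thus on $\mathcal E$,
$$\operatorname{dist}\big(S_i,\operatorname{span}(u_{j-1},u_j)\big)>6\rho\qquad(1\le j\le i-2).\tag{2}$$

**Construction.** Fix a nondecreasing $C^\infty$ function $\phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\gamma(t)=u_{i-1}+\phi(t-i+1)(u_i-u_{i-1})\qquad(t\in[i-1,i]),$$
extended as a constant on each side of $[0,N]$. Place $\lceil2/\rho\rceil+1$ equally spaced points $z$ on $S_i$, including its endpoints, and set
$$b_i(x)=\sum_z\phi\Big(\frac{9\rho^2-\|x-z\|^2}{5\rho^2}\Big).$$
Then $b_i\ge1$ within distance $\rho$ of $S_i$, and $b_i=0$ at distance $3\rho$ or more. With $b=\sum_ib_i$ and $t=\sum_iib_i/b$, define
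$$\Psi=\phi(4b-1)\,\gamma\big(t-3+5\phi(2b-1)\big),$$
and $\Psi=0$ where $b=0$. This map is smooth, takes values in $\mathbb B$, and vanishes for $\|x\|\ge2$.

On $\mathcal E$, (2) shows that at most two consecutive functions $b_i,b_{i+1}$ are nonzero near any point. There $t=i+b_{i+1}/b$. We have $\|\nabla b_i\|\le C\rho^{-2}$ and $\|\nabla^2b_i\|\le C\rho^{-3}$, and $\Psi$ vanishes unless $b>1/4$. The chain rule gives property 1.

**No early fixed points.** Assume $\mathcal E$, and let $x$ be more than $3\rho$ from $S_{N-1}\cup S_N$. We show that $\|x-\Psi(x)\|\ge\rho$. If $b>0$, choose $i$ with $b_i>0$. Then $i\le N-2$, $|t-i|\le1$ and $\operatorname{dist}(x,S_i)<3\rho$.

- If $b\ge1$, then $\Psi(x)=\gamma(t+2)$ lies in some $S_j$ with $j\ge i+2$. Apply (2).
- If $0<b<1/2$ and $i\ge3$, then $\Psi(x)$ is a multiple of $\gamma(t-3)$. It lies in $\operatorname{span}(u_{j-1},u_j)$ for some $j\le i-2$. Apply (2).
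- In every other case $b<1$, so $x$ is more than $\rho$ from the path. But $\Psi(x)$ is on the path: it is a value of $\gamma$ if $b\ge1/2$, and is $0$ otherwise.

**Slow discovery.** Fix the algorithm's randomness, and treat its output as query $T+1$. In a modified game, answer query $x_q$ after deleting all $b_i$ with $i\ge3q-1$. That answer depends only on $x_q$ and $u_1,\dots,u_{3q}$. Hence $x_q$ is independent of both endpoints of each $S_i$ with $i\ge3q-1$.

If $x_q$ is within $3\rho$ of such a segment, then one endpoint is within $6\rho$ of the span of $x_q$ and the other endpoint. The probability that this ever happens is at most $2N^2p_0\le\rho$. Otherwise the modified and true games agree, and the output is more than $3\rho$ from $S_{N-1}\cup S_N$.

Conditioning on $\mathcal E$ gives the required distribution. The success probability is at most $\rho/(1-\rho)<1/100$. ∎

### A.2 Placing the Field in a Polytope

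Let $n,p$ be positive integers with $n5^p\le K$. Put $D=np$ and $r=\omega/(6\sqrt n)$, where $0<\omega\le1$.

Split $\mathbb R^D$ into $n$ blocks of dimension $p$. In each block, take a $1/2$-net of the unit sphere with at most $5^p$ points. Scale all these points by $\omega$ and list them, with repetitions, as $z_1,\dots,z_K$. Every unit vector has a block of norm at least $n^{-1/2}$, so its inner product with some $z_k$ is at least $\omega/(2\sqrt n)$. Therefore
$$P=\operatorname{conv}\{z_k\}\supset3r\mathbb B.$$

Write $z_w=\sum_kw_kz_k$, $f(x)=r\Psi(x/r)$ and $F(x)=x-f(x)$.

**Lemma A.2.** *Suppose $z\in P$, $\|F(z)\|\ge\rho r$, $\lambda>0$, and a vector $G$ satisfies $\|G-\lambda F(z)\|\le\lambda\rho r/2$. Then $\max_k\langle G,z-z_k\rangle\ge\lambda\rho r^2/2$.*

*Proof.* If $\|z\|\le2r$, then $z+r\mathbb B\subset P$, so the maximum is at least $r\|G\|\ge\lambda\rho r^2/2$. Otherwise $F(z)=z$. Since $0\in P$, the maximum is then at least $\langle G,z\rangle\ge\lambda\|z\|(\|z\|-\rho r/2)\ge\lambda r^2$. ∎

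### A.3 The Two Families of Instances

In both families below, one query to $\Psi$ simulates one query to the instance, and $\theta^*(w)=(z_w,0)$.

Suppose $\operatorname{Res}(\theta,w)\le\varepsilon$. By strong convexity, both $\theta$ and the point $\theta'=\theta-\eta\nabla_\theta L$ at which $\nabla V$ is evaluated lie within $2\sqrt\varepsilon$ of $(z_w,0)$. We prove, for a constant $c_1>0$, that
$$\varepsilon\le c_1\rho^{18}/n\quad\Longrightarrow\quad\|F(z_w)\|<\rho r.\tag{3}$$
In both cases the hypothesis of (3) ensures $2\sqrt\varepsilon<r$. Let $\chi(v)=\phi(2-\|v\|^2)$.

**Shared Hessian.** The matrix
$$J(t)=\begin{pmatrix}1&t\\t&1+2t^2\end{pmatrix}$$
has trace $2(1+t^2)$ and determinant $1+t^2$. Its condition number $k$ thus satisfies $\tau(k)=|t|$.

Above the threshold, choose $\alpha$ with $1/\tau(\nu)<\alpha<\tau(\kappa)$. There are then constants $h,\beta,\mu>0$ such that

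- $H=hJ(\alpha)\otimes I_D$ has spectrum in $[1,\kappa]$, and
- $W=\beta J(-1/\alpha)\otimes I_D$ has spectrum in $[1+\mu,\nu-\mu]$.

Take $\omega=1$, $\theta=(x,y)\in\mathbb R^{2D}$ and $c_k=(z_k,0)$. Define
$$V(\theta)=\tfrac12\theta^\top W\theta+\delta\big[\langle x,y\rangle-\chi(y/r)\langle y,f(x)\rangle\big],\qquad\delta=c_0\rho^4.$$
The bracket equals $r^2g(x/r,y/r)$ for $g(u,v)=\langle u,v\rangle-\chi(v)\langle v,\Psi(u)\rangle$. Its Hessian therefore has norm at most $C\rho^{-4}$. For small $c_0$, we obtain $I\preceq\nabla^2V\preceq\nu I$ and $\|\nabla V(0)\|\le\delta r\le1$. So the instance is in $\mathcal S(\kappa,\nu)$. Its bilevel objective is $\beta\|z_w\|^2/2$.

The gap is $\max_k\langle G,z_w-z_k\rangle$, where $G$ is the first block of $H\nabla V(\theta')$. At any point with $\|y\|<r$, this block is
$$h(\nabla_xV+\alpha\nabla_yV)=h\alpha\delta F(x)+h\beta(\alpha+1/\alpha)y+h\delta F'(x)^\top y.\tag{4}$$
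The terms $\pm h\beta x$ have cancelled. Since $\delta F$ is $C$-Lipschitz, $\|G-\lambda F(z_w)\|\le C\sqrt\varepsilon$ with $\lambda=h\alpha\delta$.

If $\varepsilon\le c\rho^{10}/n$, this error is at most $\lambda\rho r/2$, and $\varepsilon<\lambda\rho r^2/2$. Lemma A.2 gives (3).

**General losses.** Take $\omega=c_0\rho^4$, $h=(1+\kappa)/2$ and $\theta=(x,y)\in\mathbb R^D\times\mathbb R$. With $q_k(x)=\langle f(x),x-z_k\rangle$, define
$$\ell_k=h\big[\tfrac12\|x-z_k\|^2+\tfrac12y^2+y\chi(y/r)q_k(x)\big],\qquad V=\tfrac12\|x\|^2+\tfrac12(y-1)^2.$$

On the support of $f$, we have $\|x-z_k\|\le2\omega$. So $q_k$ and its first two derivatives are bounded by $2r\omega$, $C\rho^{-4}\omega$ and $C\rho^{-4}\omega/r$. The corresponding bounds for $y\chi(y/r)$ are $Cr$, $C$ and $C/r$. The product has Hessian norm at most $Cc_0$, which we make smaller than $(\kappa-1)/(\kappa+1)$.

Thus $I\preceq\nabla^2\ell_k\preceq\kappa I$. Differentiation shows that $\nabla_\theta L((z_w,0),w)=0$ for every $w$. The instance is therefore in $\mathcal G(\kappa,1)\subset\mathcal G(\kappa,\nu)$, and its bilevel objective is $(\|z_w\|^2+1)/2$.

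Write $\theta'=(x',y')$. For $|y|<r$, the gap is $\max_k\langle G,z_w-z_k\rangle$ with
$$G=h\big(x'-f(x)+yf'(x)x'+y'f(x)\big).$$
Hence $\|G-hF(z_w)\|\le C\rho^{-4}\sqrt\varepsilon$. Since $r=c_0\rho^4/(6\sqrt n)$, Lemma A.2 with $\lambda=h$ gives (3).

### A.4 Proof of Theorem 1

Let $m=\lceil1/\varepsilon\rceil$ and $s=\min\{K,m\}$. For a small constant $c_2\le1/5$, choose
$$n=\lfloor c_2s\rfloor,\qquad p=\lfloor\log_5(K/n)\rfloor,\qquad\rho=(n\varepsilon/c_1)^{1/18}.$$
Since $\varepsilon\le2/m$, a small enough $c_2$ gives $\rho\le1/200$ and $\rho^{-18}\ge2m/s$. For large $s$, we also have $n\ge\max\{28,c_2s/2\}$ and $p\ge\frac12\log_5(5K/s)$. Moreover, $d\le2np\le K$.

By (3), a successful output yields a point $z_w/r$ that solves the problem of Lemma A.1. Hence
$$\log Q\ge\frac{np}{16}\log\frac1\rho\ge c\,s\log\frac{2K}s\log\frac{2m}s\ge c'\log M_m.$$
The last step holds because one of the two logarithms equals $\log2$, and $M_m\le(2e\max\{K,m\}/s)^s$. ∎

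### A.5 Proof of Proposition 6

Chen et al. (2009) prove that, for every fixed $a>0$, finding an $n^{-a}$-approximate Nash equilibrium of an $n\times n$ game with payoffs in $[0,1]$ is PPAD-hard. Given such a game $(R_1,R_2)$, put
$$K=n^2,\qquad z_{ij}=\tfrac12(e_i,e_j),\qquad U=\begin{pmatrix}0&R_1\\R_2^\top&0\end{pmatrix}.$$
Use the shared-Hessian construction with $D=2n$, these vertices, rational $\alpha,h,\beta,\mu$, and
$$V=\tfrac12\theta^\top W\theta-(\mu/n)\langle y,Ux\rangle.$$
This instance is admissible because $\|U\|\le n$. Formula (4) holds everywhere with $\delta F(x)=-(\mu/n)Ux$.

Regard the two marginals of $w$ as mixed strategies. If $\operatorname{Res}\le\varepsilon$, then (4) shows that the gap equals $h\alpha\mu/(4n)$ times the sum of the players' regrets, up to $O(\sqrt\varepsilon)$. At $\varepsilon=n^{-4}$, both regrets are $O(1/n)$. Take $a=1/2$. ∎

## B Detailed Proof of the Upper Bound

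We show that every small perturbation of the stationarity equations has a solution, and that the map from solutions to perturbations does not expand volume. Approximate solutions must then occupy enough volume to be found by sampling.

### B.1 Preliminaries

Write $M=M_m$, so that $|\Delta_m|\le M$. Let $\varphi$ denote the $N(0,\sigma^2I)$ density in the relevant dimension.

**Regularity.** Strong convexity gives $\|\theta^*(w)\|\le\|\nabla_\theta L(0,w)\|\le\kappa$. On $(\kappa+1)\mathbb B$, we have $\|\nabla\ell_k\|\le\Gamma:=\kappa(\kappa+2)$, and each $a_k$ is $\Lambda$-Lipschitz with $\Lambda=2\nu\Gamma$. This ball contains the anchors and the range of $A$. Also,
$$\|\theta^*(w')-\theta^*(w)\|\le\|\nabla_\theta L(\theta^*(w),w')\|\le\Gamma\|w'-w\|_1.\tag{5}$$

**Maurey sampling.** Let $\hat w$ be the empirical distribution of $m$ draws from $w$. Then $\mathbb E\hat w=w$, $\mathbb E\|\hat w-w\|^2\le1/m$, and $\mathbb E\|\nabla_\theta L(\theta^*(w),\hat w)\|^2\le\Gamma^2/m$. By (5), every $\theta^*(w)$ is within $s=(\Gamma+1)/\sqrt m$ of an anchor.

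**Gaussian tails.** A standard normal variable $Z$ satisfies $\Pr(|Z|>t)\le e^{-t^2/2}$. Hence $\Pr(|\sigma Z|>\sqrt2/m)\le M^{-1/m}\le m/(K+m)$, and
$$\Pr\big(|\sigma Z|\le\sqrt2/m\big)^K\ge\Big(\frac K{K+m}\Big)^K\ge\frac1M.\tag{6}$$

### B.2 Three Lemmas

**Lemma B.1 (Aggregation).** *The map $A$ is well defined and $2$-Lipschitz. Moreover:*

1. *If $\|\theta-p_j\|\le s$, then $A(\theta)=p_\lambda$ satisfies $\|A(\theta)-\theta\|\le s$ and $\operatorname{Var}(\lambda)\le2s^2$.*
2. *If $|\langle\xi,p_i-p_j\rangle|\le\zeta\|p_i-p_j\|$ for all $i$, then $\|A(p_j+\xi)-p_j\|\le2\zeta$.*

*Proof.* Up to a constant, (1) equals $\frac12\|p_\lambda-2y\|^2+\frac12\sum_i\lambda_i\|p_i\|^2$. Thus $A(y)$ is the proximal map, evaluated at $2y$, of the closed convex function
$$p\mapsto\min\Big\{\tfrac12\sum_i\lambda_i\|p_i\|^2:p_\lambda=p\Big\}.$$
Proximal maps are single-valued and $1$-Lipschitz.

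Part 1 follows by comparing the minimizer of (1) with $\lambda=e_j$. For part 2, put $d_i=\|p_i-p_j\|$. The same comparison gives
$$\tfrac12\|p_\lambda-p_j\|^2\le\sum_i\lambda_i\big(2\langle\xi,p_i-p_j\rangle-\tfrac12d_i^2\big)\le\max_i\big(2\zeta d_i-\tfrac12d_i^2\big)\le2\zeta^2.\qquad∎$$

**Lemma B.2 (Gaussian Envelope).** *For any finite family of points $p_i$, if $\operatorname{Var}(\lambda)\le v/m$, then $\varphi(y-p_\lambda)\le M^{v/2}\sum_i\varphi(y-p_i)$ for all $y$.*

*Proof.* We have $\sum_i\lambda_i\|y-p_i\|^2=\|y-p_\lambda\|^2+\operatorname{Var}(\lambda)$. So some $i$ satisfies $\|y-p_i\|^2\le\|y-p_\lambda\|^2+v/m$. Finally, $e^{v/(2m\sigma^2)}=M^{v/2}$. ∎

**Lemma B.3 (Volume).** *Let $\Xi$ be a Lipschitz self-map of a Euclidean space. Suppose $\Xi-\mathrm{id}$ is bounded and $|\det\Xi'|\le1$ almost everywhere. Then, for every Borel set $E$,*
$$\int_E\varphi\le\int_{\Xi^{-1}(E)}\varphi(\Xi(v))\,dv.$$

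*Proof.* Brouwer's theorem, applied to $v\mapsto\xi+v-\Xi(v)$, shows that every $\xi$ has a preimage. The area formula for Lipschitz maps states that
$$\int_{\Xi^{-1}(E)}\varphi(\Xi(v))\,|\det\Xi'(v)|\,dv=\int_E\varphi(\xi)\,\#\Xi^{-1}(\xi)\,d\xi,$$
and the claim follows. ∎

### B.3 Proof of Theorem 2

Put $R=8\Gamma\Lambda$, and let $\Pi$ be the Euclidean projection onto $R\Delta$. For $(y,u)\in\mathbb R^d\times\mathbb R^K$, define
$$f(u)=A\big(\theta^*(\Pi u/R)\big),\qquad g(y)=a(A(y)),\qquad\Xi(y,u)=\big(y-f(u),\ u-\Pi u-g(y)\big).$$
Then $\Xi$ is Lipschitz and $\Xi-\mathrm{id}$ is bounded.

**Step 1: the Jacobian determinant.** At almost every $(y,u)$, the maps $f$ and $g$ are differentiable and $\Pi$ is locally affine. The derivative of $\Pi$ is then the orthogonal projector $P_S$ onto zero-sum vectors supported on $S=\operatorname{supp}(\Pi u)$. Let $j=|S|-1$ be its rank.

By (5) and Lemma B.1, $\|f'v\|\le2\Gamma\|P_Sv\|_1/R$. So $f'$ vanishes on $\ker P_S$. Since $\|P_Se_k\|_1\le2$ for $k\in S$, and each row of $g'$ has norm at most $\Lambda$,
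$$\|f'\|_F\le4\Gamma\sqrt{j+1}/R,\qquad\|P_Sg'\|_F\le\Lambda\sqrt{j+1}.$$

Taking a Schur complement gives $\det\Xi'=\det(I-P_S-g'f')$. This matrix fixes every vector of $\ker P_S$. If $j=0$, its determinant is $1$. Otherwise its determinant equals, up to sign, that of $P_Sg'f'$ restricted to the range of $P_S$. The $j$ singular values of this restriction sum to at most $\|P_Sg'\|_F\|f'\|_F\le(j+1)/2\le j$. The AM–GM inequality gives $|\det\Xi'|\le1$.

**Step 2: small perturbations give solutions.** With $\zeta=2/\sqrt m$, let $E$ consist of the pairs $(\xi,\xi')$ such that
$$|\langle\xi,p_i-p_l\rangle|\le\zeta\|p_i-p_l\|\ \text{ for all }i,l,\qquad\|\xi'\|_\infty\le\sqrt2/m.$$
Under $\varphi$, each of the fewer than $M^2/2$ pair conditions fails with probability at most $M^{-2}$. Together with (6), this gives $\int_E\varphi\ge1/(2M)$.

Suppose $\Xi(y,u)=(\xi,\xi')\in E$. Put $w=\Pi u/R$ and $\theta=A(y)$. The vector $u-\Pi u=a(\theta)+\xi'$ lies in the normal cone of $R\Delta$ at $Rw$. So $w$ is supported on its largest coordinates, and $\operatorname{gap}(\theta,w)\le2\sqrt2/m$.

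Choose an anchor $p_l$ within $s$ of $\theta^*(w)$. Lemma B.1 gives $\|f(u)-p_l\|\le2s$. Since $y=f(u)+\xi$, it also gives
$$\|\theta-\theta^*(w)\|\le\|A(y)-A(p_l+\xi)\|+\|A(p_l+\xi)-p_l\|+s\le5s+2\zeta.$$
By smoothness, $\operatorname{Res}(\theta,w)\le C_0/m$ for an integer constant $C_0$. Therefore $\Xi^{-1}(E)\subset Y\times\mathbb R^K$, where
$$Y=\{y:\min_w\operatorname{Res}(A(y),w)\le C_0/m\}.$$

**Step 3: the sampler hits $Y$.** Lemma B.3 gives
$$\frac1{2M}\le\int_Y\int_{\mathbb R^K}\varphi(y-f(u))\,\varphi(u-g(y)-\Pi u)\,du\,dy.$$
The point $f(u)$ is a mixture of anchors with variance at most $2(\Gamma+1)^2/m$. The point $\Pi u$ is a mixture of points of $R\Delta_m$ with variance at most $R^2/m$. Apply Lemma B.2 to both factors and integrate over $u$:
$$\frac1{2M}\le M^{(\Gamma+1)^2+R^2/2+1}\int_Y\sum_i\varphi(y-p_i)\,dy.$$
Each trial of Algorithm 1 therefore lands in $Y$ with probability at least $M^{-C}$, and $M^{C+1}$ trials succeed with probability at least $2/3$.

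The anchors cost $O(M\log(2m))$ queries, and $m<M$. Take $m=C_0\lceil1/\varepsilon\rceil$. The number $M_m$ counts multisets of size $m$ on $K+1$ symbols. Splitting a multiset into $C_0$ equal parts shows that $M_m\le M(\varepsilon)^{C_0}$. ∎

## C Convergence at and below the Threshold

*Proof of Theorem 3.* One query reveals $H$ and all $c_k$. Put $P=\operatorname{conv}\{c_k\}$ and $G=H\nabla V$, which is $\kappa\nu$-Lipschitz. For $\theta=\sum_kw_kc_k$,
$$\operatorname{Res}(\theta,w)=\max_k\langle G(\theta),\theta-c_k\rangle.$$
This is a $C$-Lipschitz function of $\theta\in P$.

Let $v$ be a unit vector and let $X$ be symmetric with $I\preceq X\preceq kI$. Write $Xv=b(v+v')$ with $v'\perp v$ and $b\ge1$. From $(X-I)(kI-X)\succeq0$,
$$b^2(1+\|v'\|^2)\le(k+1)b-k\le b^2\frac{(k+1)^2}{4k}.$$
So $\|v'\|\le\tau(k)$, which is Kantorovich's inequality. Apply it to $H$ and to the average of $\nabla^2V$ over the segment $[\theta,\theta']$. With $\mu=1-\tau(\kappa)\tau(\nu)\ge0$, we obtain
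$$\langle G(\theta)-G(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2.$$

If $\mu>0$, the map $\theta\mapsto\Pi_P(\theta-\mu G(\theta)/(\kappa\nu)^2)$ is a contraction with factor $\sqrt{1-\mu^2/(\kappa\nu)^2}$. Its fixed point has zero residual, so $O(\log(1/\varepsilon))$ iterations suffice.

If $\mu=0$, apply the same argument to $G(\theta)+\varepsilon\theta/4$. This map is $(\varepsilon/4)$-strongly monotone and $(\kappa\nu+1)$-Lipschitz, and it changes the residual by at most $\varepsilon/2$. So $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations suffice. ∎

## D Variational Inequalities on Polytopes

*Proof of Theorem 4.* For the lower bound, use Appendix A.2 with $\omega=1$ and $G=c_0\rho^4F$. This map is $1$-Lipschitz for small $c_0$. Lemma A.2 gives (3) for every $\varepsilon$-solution, and Appendix A.4 applies unchanged.

For the upper bound, keep $M,\sigma,\varphi$ from Appendix B. Let $Z$ be a standard Gaussian vector. We use three classical facts.

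- *Šidák's inequality (1967):* $\Pr(|\langle Z,c_k\rangle|\le t\ \text{for all }k)\ge\prod_k\Pr(|\langle Z,c_k\rangle|\le t)$.
- *Sudakov–Fernique:* if $U$ is $b$-Lipschitz on a compact set, then $\mathbb E\sup_x\langle Z,U(x)\rangle\le b\,\mathbb E\sup_x\langle Z,x\rangle$.
- *Gaussian concentration:* if $\Omega$ is $b$-Lipschitz, then $\mathbb Ee^{t\Omega(Z)}\le\exp(t\,\mathbb E\Omega(Z)+t^2b^2/2)$.

Let $\Pi$ be the projection onto $P$. Put $U=\mathrm{id}-G$, which is $2$-Lipschitz, and $\Xi(y)=y-U(\Pi y)$.

Almost everywhere, $\Pi'$ is an orthogonal projector and $\|(G\circ\Pi)'v\|\le\|\Pi'v\|$. So $\Xi'=I-\Pi'+(G\circ\Pi)'$ fixes every vector of $\ker\Pi'$, and its compression to the range of $\Pi'$ has norm at most $1$. Hence $|\det\Xi'|\le1$.

Let $E=\{\xi:\max_k|\langle\xi,c_k\rangle|\le\sqrt2/m\}$ and $Y=\Xi^{-1}(E)$. For $y\in Y$ and $x=\Pi y$, the projection inequality gives
$$\langle G(x),x-c_k\rangle\le\langle\Xi(y),x-c_k\rangle\le2\sqrt2/m.$$
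Šidák's inequality, (6) and Lemma B.3 give
$$\frac1M\le\int_Y\varphi(y-U(\Pi y))\,dy.\tag{7}$$

Use the anchors $p_i=\sum_k\hat w_kc_k$, for $\hat w\in\Delta_m$. Every $x\in P$ is the mean of a random anchor $X$ with $\mathbb E\|X-x\|^2\le1/m$. In particular, the cells $P_i=P\cap(p_i+m^{-1/2}\mathbb B)$ cover $P$.

For $x\in P_i$ we have $\mathbb E\|X-p_i\|\le2/\sqrt m$. Averaging $\langle Z,X-p_i\rangle$ over $X$ therefore gives, with $0/0=0$,
$$\langle Z,x-p_i\rangle\le\frac2{\sqrt m}\max_l\frac{\langle Z,p_l-p_i\rangle}{\|p_l-p_i\|}.$$
The expected maximum is at most $\sqrt{2\log M}$.

Put $\Omega_i(Z)=\sup_{x\in P_i}\langle Z,U(x)-U(p_i)\rangle$. Sudakov–Fernique gives $\mathbb E\Omega_i\le4\sqrt{2\log M/m}$. The function $\Omega_i$ is $(2/\sqrt m)$-Lipschitz, so
$$\mathbb Ee^{2\Omega_i/\sigma}\le M^{8\sqrt2+8}\le M^{20}.$$

If $y=U(p_i)+\sigma Z$ and $\Pi y\in P_i$, then $\varphi(y-U(\Pi y))\le e^{\Omega_i(Z)/\sigma}\varphi(y-U(p_i))$. By (7) and the Cauchy–Schwarz inequality,
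$$\frac1M\le M^{10}\sum_i\Pr\big(U(p_i)+\sigma Z\in Y\big)^{1/2}.$$
So some $i$ has probability at least $M^{-24}$. For a uniformly random $i$, the point $\Pi(p_i-G(p_i)+\sigma Z)$ is thus a $(2\sqrt2/m)$-solution with probability at least $M^{-25}$. Generating and checking it takes two queries. Take $m=3\lceil1/\varepsilon\rceil$, so that $M\le M(\varepsilon)^3$, and repeat $2M^{25}$ times. ∎
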